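# $Q$-LEARNING FINDS NON-LINEAR FEATURES AT RATE $n^{-\arccos(\gamma)/\pi}$, AND REGULARIZATION REMOVES THE DISCOUNT FROM THE EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A $Q$-network with a fast, regularized last layer converges whenever its features converge, but the limiting features may be useless. We ask whether such a network can compete with the best combination of all the features its architecture can express. In regression, adding $n$ units fitted to the residual gives error $O(n^{-1/2})$. We prove that with an on-policy temporal-difference last layer the worst-case rate is exactly $n^{-\arccos(\gamma)/\pi}$. The width required can therefore be exponential in the square root of the horizon, even when the value function is a multiple of one unit. We then show that regularizing the last layer and recycling units with noisy updates removes this obstruction. A network of fixed width $K$, trained by semi-gradient updates from any initial features and without a target network, has excess error $\tilde O(K^{-1/4})$. The result covers on-policy evaluation at every discount factor, and regularized $Q$-learning.

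## 1 INTRODUCTION

$Q$-learning (Watkins & Dayan, 1992) is paired with neural networks because they learn their own features (Mnih et al., 2015). Most of its convergence theory, however, concerns features that are fixed or barely move.

The paper *$Q$-learning with regularization converges with non-linear non-stationary features*, which we cite as [QR], allows the features to move. It regularizes the last layer, updates it on a fast time-scale, and argues that it converges if the features do. Its error bound contains the distance from $Q^*$ to the span of the limiting features. Nothing controls that distance, and [QR] leaves the quality of the learned features open.

Supervised learning supplies the benchmark. If the target is a combination of units with total weight at most $B$, we can repeatedly add the unit most correlated with the residual and refit the last layer. After $n$ steps the error is $O(B/\sqrt n)$, in any dimension (Jones, 1992; Barron, 1993; DeVore & Temlyakov, 1996). The proof uses a loss that decreases at every step, and a bootstrapped last layer has no such loss.

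In Section 3 we determine what happens without regularization. The procedure still converges globally, but the exponent $1/2$ becomes $\arccos(\gamma)/\pi$, and this is sharp. At $\gamma=0.99$, our example needs more than $10^{24}$ units to reach error $0.01$.

In Section 4 we regularize the last layer in the manner of [QR] and keep replacing a few units with noisily retrained ones. The width required becomes polynomial in the horizon, the inverse accuracy and the number of parameters per unit. We do not assume that the features converge or that their covariance is well conditioned.

Together, the results give regularization a role beyond stability. It makes feature learning efficient in width, even on-policy, where the last layer is stable without it.

## 2 BACKGROUND

Consider a Markov decision process with a measurable state space, finitely many actions, rewards bounded by $r_{\max}$ and discount $\gamma\in(0,1)$. Transitions $(X,A,R,X')$ are i.i.d. with $(X,A)\sim\mu$. Norms and inner products of functions are those of $L^2(\mu)$.

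For the regularization parameter $\xi\ge1$ of [QR], define
$$(TQ)(x,a)=\tfrac1\xi\,\mathbb E\big[R+\gamma\max_{a'}Q(X',a')\mid x,a\big],\qquad \delta(Q)=TQ-Q .$$
The fixed point $Q^\xi$ of $T$ equals $Q^*$ when $\xi=1$. In general, $\xi Q^\xi$ is the optimal $Q$-function for discount $\gamma/\xi$.

**Assumption 1.** There is $\lambda<1$ such that $\|TQ-TQ'\|\le\lambda\|Q-Q'\|$ for all $Q,Q'$.

In on-policy evaluation there is one action and $\mu$ is stationary. The assumption then holds for every $\gamma$, with $\xi=1$ and $\lambda=\gamma$. In control, suppose the law of $X'$ is at most $C\mu(\cdot,a)$ for each $a$. Jensen's inequality and $\max_a\le\sum_a$ give $\lambda\le\gamma\sqrt C/\xi$. So $\xi>\gamma\sqrt C$ suffices at every width, whereas the condition in [QR] forces $\xi>\gamma K$ for $K$ features.

Write $x=Q-Q'$ and $\Delta=\delta(Q)-\delta(Q')$. Squaring $\|x+\Delta\|\le\lambda\|x\|$ gives
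$$-2\langle x,\Delta\rangle\ \ge\ \|\Delta\|^2+(1-\lambda^2)\|x\|^2. \tag{1}$$

A *unit* is a function $\psi_w(x,a)$ with hidden parameters $w$ and $|\psi_w|\le1$. It may be a neuron or an entire deep network. Let $\mathcal F_B$ be the closed convex hull of all the functions $\pm B\psi_w$, and let
$$d_B=\min_{f\in\mathcal F_B}\|Q^\xi-f\|.$$
Thus $d_B$ is the error of the best network of any width whose output weights have $\ell_1$-norm at most $B$.

For a unit with output weight $v$, the expected semi-gradient update of $w$ is $v\nabla_w\langle\psi_w,\delta\rangle$. Training a unit therefore means increasing its correlation with the Bellman error.

## 3 LEARNING FEATURES WITHOUT REGULARIZATION

This section treats on-policy evaluation with $\xi=1$. Then $\delta(Q)=(I-\gamma P)(Q^*-Q)$, where $P$ is the transition operator. Put
$$q=\frac{\arccos\gamma}{\pi},\qquad c=\sqrt{1-\gamma^2},\qquad \kappa=\gamma/c .$$

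**Definition 1.** *Greedy feature learning* with accuracy $\vartheta\in(0,1]$ starts from $Q_0=0$. Given $Q_n$ and $\delta_n=\delta(Q_n)$, it adds any unit $\psi$ such that
$$|\langle\psi,\delta_n\rangle|\ge\vartheta g_n,\qquad g_n=\sup_w|\langle\psi_w,\delta_n\rangle|.$$
The last layer then reaches its fixed point. That is, $Q_{n+1}$ is the unique function in the span of the chosen units whose Bellman error is orthogonal to that span.

**Theorem 1.** *For every family of units, every $B>0$ and every $n\ge1$,*
$$\|Q_n-Q^*\|\le\frac{4\,d_B}{c^2}+\frac{2000\,B}{\vartheta\,c^5}\;n^{-q}.$$

In regression, successive increments of $Q_n$ are orthogonal, so few of them can be large. The following lemma replaces that fact.

**Lemma 1.** *Let $S$ be a skew-adjoint operator on a complex Hilbert space, with $\|S\|\le\kappa$. Let $E_0\subseteq\dots\subseteq E_N$ be finite-dimensional subspaces with orthogonal projections $\Pi_n$. Let $x_n\in E_n$ solve $\Pi_n(I+S)x_n=\Pi_ny$. Then*
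$$\min_{n<N}\|x_{n+1}-x_n\|\le160\,\|y\|\,N^{-q}.$$

*Proof.* We may assume that $\|y\|=1$ and that no increment vanishes. Let $p_n$ be the unit vector along $x_{n+1}-x_n$, and define
$$R_n(z)=(z+\Pi_nS\Pi_n)^{-1}\Pi_n,\qquad F_n(z)=\langle p_n,(R_{n+1}(z)-R_n(z))y\rangle .$$
Each $F_n$ is rational with no pole in $\operatorname{Re}z>0$, and $|F_n(1)|=\|x_{n+1}-x_n\|$. Subharmonicity gives
$$\log|F_n(1)|\le\int\log|F_n(it)|\,d\nu(t),\qquad d\nu=\frac{dt}{\pi(1+t^2)} .$$
We average over $n$ and split the integral.

*The range $|t|>\kappa$.* Here $t-iS$ is Hermitian and definite, with spectrum at distance at least $|t|-\kappa$ from zero. The vector $iR_n(it)y$ is the projection of $(t-iS)^{-1}y$ onto $E_n$, in the inner product defined by $\pm(t-iS)$. Nested projections have orthogonal increments, so
$$\sum_n|F_n(it)|^2\le(|t|-\kappa)^{-2}.$$
This range has $\nu$-measure $\frac2\pi\arctan(1/\kappa)=2q$. By concavity of the logarithm, its contribution to the average is at most
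$$-q\log N+\frac2\pi\int_0^1\log\frac1x\,dx=-q\log N+\frac2\pi .$$

*The range $|t|\le\kappa$.* For any vector $x$, the function $h(z)=\langle x,R_n(z)x\rangle$ has non-negative real part in the right half-plane, and $|h(1)|\le\|x\|^2$. Hence $|h|^{1/2}\le\sqrt2\operatorname{Re}\sqrt h$. The right side is non-negative and harmonic, so $\int|h(it)|^{1/2}d\nu\le\sqrt2\|x\|$.

Polarize with the four vectors $p_n+i^ky$, whose norms sum to at most $4\sqrt2$. For each of the two terms of $F_n$, the square root of the modulus then has integral at most $4$. Thus $\int|F_n|^{1/2}d\nu\le8$, and Jensen's inequality bounds the contribution of this range by
$$2\int\log(1+|F_n|^{1/2})\,d\nu\le\log81 .$$

The geometric mean of the increments is therefore at most $81e^{2/\pi}N^{-q}\le160N^{-q}$. $\square$

*Proof of Theorem 1.* Let $M\succeq(1-\gamma)I$ be the symmetric part of $I-\gamma P$, and write $\|x\|_M=\|M^{1/2}x\|$. The numerical range of $I-\gamma P$ lies in the disc with center $1$ and radius $\gamma$, on which $|\operatorname{Im}z|\le\kappa\operatorname{Re}z$. Hence
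$$I-\gamma P=M^{1/2}(I+S)M^{1/2},$$
where $S$ is skew-adjoint, $\|S\|\le\kappa$ and $\|I+S\|\le1/c$. We also have $\|x\|\le(\sqrt2/c)\|x\|_M$, and (1) gives $\|(I-\gamma P)x\|\le\sqrt2\|x\|_M$.

Let $e_j=\|Q^*-Q_j\|_M$. For $j\le k$, orthogonality gives $e_k^2=\langle Q^*-Q_j,\delta_k\rangle\le e_je_k/c$. Therefore
$$e_k\le e_j/c. \tag{2}$$
If $e_j\le2\sqrt2\,d_B$ for some $j\le n$, then (2) gives $\|Q_n-Q^*\|\le4d_B/c^2$, and we are done.

Otherwise, the inequality $e_j^2=\langle Q^*,\delta_j\rangle\le\sqrt2\,d_Be_j+Bg_j$ yields $e_j^2\le2Bg_j$ for all $j\le n$. The unit added at step $j$ is orthogonal to $\delta_{j+1}$, so
$$\vartheta g_j\le\|\delta_j-\delta_{j+1}\|\le\sqrt2\,\|Q_{j+1}-Q_j\|_M .$$

Let $2m\le n$. Apply Lemma 1 to the vectors $M^{1/2}(Q_j-Q_m)$ for $m\le j\le2m$, with $y=(I+S)M^{1/2}(Q^*-Q_m)$. Some $j\in[m,2m)$ satisfies $\|Q_{j+1}-Q_j\|_M\le160\,m^{-q}e_m/c$. Together with (2), this gives
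$$e_{2m}^2\le\Gamma m^{-q}e_m,\qquad \Gamma=\frac{453B}{\vartheta c^3}.$$
Also $e_1^2\le2Bg_1\le2\sqrt2Be_1$, so $e_1\le2\Gamma$. Since $q\le1/2$, induction gives $e_m\le2\Gamma m^{-q}$ for every power of two $m\le n$. A last application of (2) gives $\|Q_n-Q^*\|\le4\Gamma n^{-q}/c^2$. $\square$

### 3.1 A MATCHING EXAMPLE

Let $s=\frac12-q=\arcsin(\gamma)/\pi$.

**Theorem 2.** *For every $\gamma\in(0,1)$ there are an on-policy problem with $|R|,|Q^*|\le1$ and a family of units containing $Q^*/20$ with the following property. Every run of greedy feature learning with $\vartheta\ge1-s$ satisfies*
$$\|Q_n-Q^*\|\ge\frac\gamma8\,n^{-q}\qquad\text{for all }n\ge1 .$$
*The same bound holds for every function in the span of the first $n$ chosen units.*

Here $d_{20}=0$, so the exponent in Theorem 1 is exact. As $\gamma\to1$, it is asymptotic to $\sqrt{2(1-\gamma)}/\pi$.

*Proof.* **The process.** A state is a pair of angles $(\theta,\omega)$ with $\theta\in(0,2\pi)$. Write $z=e^{i\theta}$ and
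$$\chi(\theta)=c\,e^{is(\theta-\pi)}=c\,(1-z)^s(1-\bar z)^{-s},\qquad p(\theta)=\frac{1-\chi(\theta)}\gamma .$$
Since $\cos(s(\theta-\pi))\ge c$, we have $|1-\chi|^2\le1-c^2$, and so $|p|\le1$.

A transition keeps $\theta$. With probability $|p(\theta)|$ it adds $\arg p(\theta)$ to $\omega$, and otherwise it redraws $\omega$ uniformly. Under $\mu$, the angle $\omega$ is uniform, and $\theta$ is independent with density $|1-z|^{-2s}/Z$ relative to $d\theta/2\pi$. This law is stationary.

For complex $f\in L^2(d\theta/2\pi)$, define $[f]=|1-z|^s\operatorname{Re}(f e^{i\omega})$. Then
$$\langle[f],[g]\rangle=\frac{1}{2Z}\operatorname{Re}\int\bar fg\,\frac{d\theta}{2\pi},\qquad (I-\gamma P)[f]=[\chi f].$$
Let $f^*=(1-z)^{-s}$ and take the reward to be $[\chi f^*]$, so that $Q^*=[f^*]$. The units are $\psi_m=2^{-s}[z^m]$ for $m\ge0$, together with $\psi_*=Q^*/20$. All of these functions are bounded by $1$.

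We have $f^*=\sum_{m\ge0}b_mz^m$, where $b_0=1$ and $b_m=\frac sm\prod_{j=1}^{m-1}(1+s/j)$. From $(1+1/j)^s\le1+s/j\le e^{s/j}$ and $se^s<1$, we get
$$s\,m^{s-1}\le b_m\le m^{s-1}\qquad(m\ge1). \tag{3}$$

**The Bellman error.** The Fourier coefficients of $\chi$ are $\hat\chi(k)=c\gamma/(\pi(s-k))$. Those of $\chi f^*=c(1-\bar z)^{-s}$ equal $c\,\mathbf 1\{m=0\}$ for $m\ge0$. Up to the common factor $c/(2Z)$, the initial correlations are therefore $2^{-s}$ for $\psi_0$, $1/20$ for $\psi_*$, and zero for all other units. So $\psi_0$ is chosen first.

Suppose that $\psi_0,\dots,\psi_{n-1}$ have been chosen. Define real numbers $x_j$ by the partial fraction expansion
$$\rho(m)=\frac{\prod_{j=1}^{n-1}(1-m/j)}{\prod_{j=0}^{n-1}(1-m/(j+s))}=\frac\gamma\pi\sum_{j<n}\frac{x_j}{s+j-m}.$$
Let $f_n=\sum_{j<n}x_jz^j$. For $m\ge0$, the $m$-th Fourier coefficient of $\chi(f^*-f_n)$ is
$$D_m=c\,(\mathbf 1\{m=0\}-\rho(m)).$$
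It vanishes for $m<n$, which shows that $Q_n=[f_n]$. For $m\ge n$ it is positive, and
$$\frac{D_{m+1}}{D_m}=\frac{m}{m+1-s}\Big(1-\frac{s}{m-n+1}\Big).$$
Consequently $D_m<(1-s)D_n$ for $m>n$. Using $\frac m{m+1-s}\le(\frac m{m+1})^{1-s}$ and $1-\frac sl\le(\frac l{l+1})^s$, we also get
$$D_m\le D_n\,(n/m)^{1-s}(m-n+1)^{-s}.$$

**The next choice.** Up to the common factor $1/(2Z)$, the correlation of $\psi_m$ is $2^{-s}D_m$, and that of $\psi_*$ is $\frac1{20}\sum_{m\ge n}b_mD_m$. Use (3) and split the sum at $2n$:
$$\frac1{D_n}\sum_{m\ge n}b_mD_m\le n^{s-1}\sum_{l=1}^nl^{-s}+2^sn^{1-s}\sum_{m\ge2n}m^{s-2}\le2+2\sqrt2<5 .$$
So $\psi_*$ has less than half the correlation of $\psi_n$. Since $1-s>1/2$, the only admissible choice is $\psi_n$.

**The error.** By (3), $Z=\sum_mb_m^2\le3/(1-2s)$. The squared distance from $Q^*$ to the span of $\psi_0,\dots,\psi_{n-1}$ is
$$\frac1{2Z}\sum_{m\ge n}b_m^2\ge\frac{s^2n^{2s-1}}{2Z(1-2s)}\ge\frac{s^2}6\,n^{-2q}.$$
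Finally, $s\ge\gamma/\pi$ and $\pi\sqrt6<8$. $\square$

Noise alone does not repair Definition 1. Fix $n$ and let $\Lambda=s^{-1}\log(4n(n+1))$. Give prior mass $e^{-\Lambda}$ to each of $\psi_0,\dots,\psi_{n-1},\psi_*$, and the remaining mass to the zero function. Draw each new unit with density proportional to $\exp F(\langle\psi,\delta\rangle)$, where $F$ is even and convex with $F(0)=0$, and may change between draws.

If the best unit has exponent $x$, all others have exponent at most $(1-s)x$. The chance of drawing a non-zero unit other than the best is then at most
$$2(n+1)\frac{e^{(1-s)x-\Lambda}}{\max(1,e^{x-\Lambda})}\le2(n+1)e^{-s\Lambda}=\frac1{2n}.$$
So the lower bound holds after $n$ draws with probability at least $1/2$, at any temperature.

## 4 LEARNING FEATURES WITH REGULARIZATION

We return to the general setting of Assumption 1, including the maximum over actions. The network has hidden parameters $u=(w_1,\dots,w_K)$ and output
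$$Q_{v,u}=\frac1K\sum_{i=1}^K\operatorname{Proj}_B(v_i)\,\psi_{w_i},$$
where $\operatorname{Proj}_B$ clips to $[-B,B]$. As in [QR], the last layer is projected and has a ridge penalty $\epsilon$. We project onto a box where [QR] uses a ball.

The last layer is at equilibrium when $\epsilon v_i=\langle\psi_{w_i},\delta(Q_{v,u})\rangle$ for all $i$. An equilibrium exists by Brouwer's theorem, and (4) below shows that it is unique. We write $Q_u$ for its output and $\delta_u=\delta(Q_u)$.

Fix a prior $\pi_0$ on hidden parameters and a temperature $\tau>0$. Define the *gain* of a unit and its Gibbs law by
$$G_\delta(w)=\max_{|v|\le B}\Big\{v\langle\psi_w,\delta\rangle-\frac\epsilon2v^2\Big\},\qquad \pi_\delta(dw)\propto e^{G_\delta(w)/\tau}\,\pi_0(dw).$$
The maximizer is $\bar v_\delta(w)=\operatorname{Proj}_B(\langle\psi_w,\delta\rangle/\epsilon)$. Hence $\nabla_wG_\delta$ is the semi-gradient update of a unit whose output weight is at equilibrium.

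**Definition 2.** A round of *regularized feature learning* draws $b$ independent candidates from $\pi_{\delta_u}$. They replace a uniformly random set of $b$ of the $K$ units.

**Assumption 2.** There is $\Lambda\ge1$ such that $\pi_0\{w':\|\psi_{w'}-\psi_w\|\le1/K\}\ge e^{-\Lambda}$ for every $w$.

For a finite family with the uniform prior, $\Lambda$ is logarithmic in its size. If $w\in\mathbb R^D/\mathbb Z^D$ and $\psi_w$ is $L$-Lipschitz in the maximum norm, with $L\ge1$, the uniform prior gives $\Lambda=D\log(LK)$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $K\ge36\Lambda$. Set*
$$\epsilon=\sqrt{\Lambda/K},\qquad \tau=\frac{B^2}{\sqrt{\Lambda K}},\qquad b=\Big\lfloor\tfrac16\sqrt{K/\Lambda}\Big\rfloor .$$
*From any initial features, after any number $k$ of rounds with $kb\ge K\log\big(2(r_{\max}+2B)\sqrt K/B\big)$,*
$$\mathbb E\|Q_{u_k}-Q^\xi\|^2\le\frac{\big(d_B+8B(\Lambda/K)^{1/4}\big)^2}{1-\lambda^2}.$$

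Only $\tilde O(K)$ candidates are needed in total. The factor on $d_B$ is the classical one for fixed features (Tsitsiklis & Van Roy, 1999), but $d_B$ now refers to the best features. The bound does not depend on the number of states, and $\mathcal F_B$ need not be closed under $T$. With fixed features, the approximation exponent can be as poor as $1/D$ (Barron, 1993).

*Proof.* Define
$$\Phi(\delta)=\tau\log\int e^{G_\delta/\tau}d\pi_0,\qquad \Psi(u)=\Phi(\delta_u)-\frac1K\sum_iG_{\delta_u}(w_i).$$
The gap $\Psi$ compares a soft maximum of the gain with the mean gain of the current units. Also let $N(u,\delta)=\frac1K\sum_i\bar v_\delta(w_i)\psi_{w_i}$, so that $Q_u=N(u,\delta_u)$.

**Step 1: the response of the last layer.** For two feature sets $u,u'$, put $y=N(u',\delta_u)-Q_u$ and $\Delta=\delta_{u'}-\delta_u$. Clipping is monotone, so $\langle N(u',\delta_{u'})-N(u',\delta_u),\Delta\rangle\ge0$. With (1), this gives
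$$\langle y,\Delta\rangle\le\langle Q_{u'}-Q_u,\Delta\rangle\le-\tfrac12\|\Delta\|^2. \tag{4}$$

**Step 2: the gap controls the error.** Write $\delta=\delta_u$. Restricting the integral in $\Phi$ to the neighborhood in Assumption 2 gives, for every $w$,
$$B|\langle\psi_w,\delta\rangle|-\tfrac12\epsilon B^2\le G_\delta(w)\le\Phi(\delta)+\tau\Lambda+B\|\delta\|/K .$$
This bounds $\langle f,\delta\rangle$ for all $f\in\mathcal F_B$. Moreover, $\langle Q_u,\delta\rangle\ge\frac1K\sum_iG_\delta(w_i)$. Hence
$$\langle Q^\xi-Q_u,\delta\rangle\le(d_B+B/K)\|\delta\|+\tfrac12\epsilon B^2+\tau\Lambda+\Psi(u).$$
Apply (1) to $Q_u$ and $Q^\xi$, and maximize over $\|\delta\|$:
$$(1-\lambda^2)\|Q_u-Q^\xi\|^2\le(d_B+B/K)^2+\epsilon B^2+2\tau\Lambda+2\Psi(u). \tag{5}$$

**Step 3: the gap contracts.** Let $\eta=b/K$. Define $h_0=0$ and
$$h_{k+1}=(1-\eta)h_k+\eta\tau\,\mathrm{KL}(\pi_{\delta_{u_k}}\|\pi_0),\qquad W_k=\Psi(u_k)+h_k\ge\Psi(u_k).$$
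Condition on the past, and write $u=u_k$, $u'=u_{k+1}$, $\delta=\delta_u$ and $\pi=\pi_\delta$.

First replace the units while holding $\delta$ fixed. Since $\int G_\delta\,d\pi-\tau\mathrm{KL}(\pi\|\pi_0)=\Phi(\delta)$,
$$\mathbb E\Big[\Phi(\delta)-\frac1K\sum_iG_\delta(w_i')+h_{k+1}\Big]=(1-\eta)W_k. \tag{6}$$

Next move $\delta$ to $\delta+\Delta$. As a function of $\delta$, the gain is convex, with $(1/\epsilon)$-Lipschitz gradient $\bar v_\delta(w)\psi_w$ of norm at most $B$. Let $Q_\pi=\int\bar v_\delta(w)\psi_w\,d\pi$ and $J=1/\epsilon+B^2/\tau$. Hoeffding's lemma gives
$$\Phi(\delta+\Delta)-\Phi(\delta)=\tau\log\int e^{(G_{\delta+\Delta}-G_\delta)/\tau}d\pi\le\langle Q_\pi,\Delta\rangle+\tfrac J2\|\Delta\|^2 .$$
By convexity, the mean gain of $u'$ increases by at least $\langle Q_u+y,\Delta\rangle$. The bracket in (6) therefore increases by at most
$$I=\langle Q_\pi-Q_u-y,\Delta\rangle+\tfrac J2\|\Delta\|^2 .$$

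Now $\mathbb Ey=\eta(Q_\pi-Q_u)$. Let $\zeta=y-\mathbb Ey$. The vector $Ky$ is a sum of $b$ independent terms minus an independent sum of $b$ terms sampled without replacement. Every term has norm at most $B$, so $\mathbb E\|\zeta\|^2\le2\eta B^2/K$.

Our parameters satisfy $1+J\le3\sqrt{\Lambda K}\le1/(2\eta)$. Using (4),
$$I=\Big(\frac1\eta-1\Big)\langle y,\Delta\rangle-\frac{\langle\zeta,\Delta\rangle}\eta+\frac J2\|\Delta\|^2\le-\frac{\|\Delta\|^2}{4\eta}+\frac{\|\zeta\|\|\Delta\|}\eta\le\frac{\|\zeta\|^2}\eta .$$
Combining this with (6),
$$\mathbb E[W_{k+1}\mid\text{past}]\le(1-\eta)W_k+2B^2/K. \tag{7}$$

**Step 4: conclusion.** We have $W_0\le B\|\delta_{u_0}\|\le B(r_{\max}+2B)$. By (7), $\mathbb EW_k\le e^{-kb/K}B(r_{\max}+2B)+2B^2/b$.

Put $x=B(\Lambda/K)^{1/4}$. Then $\epsilon B^2=\tau\Lambda=x^2$ and $B/K\le x/10$. Since $b\ge\sqrt{K/\Lambda}/12$, the condition on $k$ gives $2\,\mathbb EW_k\le49x^2$. The expectation of the right side of (5) is thus at most $(d_B+x/10)^2+52x^2\le(d_B+8x)^2$. $\square$

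### 4.1 STOCHASTIC SEMI-GRADIENT UPDATES

We now implement Definition 2 from single transitions. Let $w$ range over $\mathbb R^D/\mathbb Z^D$ with $\pi_0$ uniform, and suppose that $\psi_w$ has uniformly bounded first and second derivatives in $w$. Smooth networks with bounded inputs and weights fit this description after a sinusoidal reparameterization of the weights.

During a round, the $b$ candidates observe the temporal-difference error but do not contribute to the output. Let $Q_t$ be the current network, and set
$$d_t=\tfrac1\xi\big(r_t+\gamma\max_{a'}Q_t(x_t',a')\big)-Q_t(x_t,a_t).$$
All $K+b$ output weights $v_i$, and the hidden parameters $w_j$ of the candidates, are updated together:
$$v_i\leftarrow v_i+\alpha\big(d_t\,\psi_{w_i}(x_t,a_t)-\epsilon v_i\big),$$
$$w_j\leftarrow w_j+\beta\,d_t\operatorname{Proj}_B(v_j)\nabla_w\psi_{w_j}(x_t,a_t)+\sqrt{2\beta\tau}\,Z_{t,j}.$$
The $Z_{t,j}$ are independent standard Gaussian vectors. Every unit starts with output weight zero and arbitrary hidden parameters. Round $k$ uses $\alpha=1/k$ and $\beta=\alpha^3$, and lasts $\lceil S_k/\beta\rceil$ transitions, where $S_k=\log\log(k+2)$.

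**Theorem 4.** *Under the conditions of Theorem 3, let $Q^{(k)}$ be the network just before the $k$-th replacement. With probability 1,*
$$\limsup_{N\to\infty}\frac1N\sum_{k\le N}\|Q^{(k)}-Q^\xi\|^2\le\frac{\big(d_B+8B(\Lambda/K)^{1/4}\big)^2}{1-\lambda^2}.$$

*Proof.* Fix a round with features $u$ and condition on its start. The constants $C$ below depend on neither the round nor the past. Since $|d_t|\le r_{\max}+2B$ and $\alpha\epsilon\le1$, all output weights stay uniformly bounded.

*The last layer.* Let $H$ be the Huber function with $H'=\operatorname{Proj}_B$, let $v^u$ be the equilibrium, and put
$$V_t=\frac1K\sum_{i\le K}\big[H(v_i)-H(v_i^u)-H'(v_i^u)(v_i-v_i^u)\big].$$
As $H$ is convex and $1$-smooth, $\|Q_t-Q_u\|^2\le2V_t$. The derivative of $V_t$ along the mean update is
$$\langle Q_t-Q_u,\delta(Q_t)-\delta_u\rangle-\frac\epsilon K\sum_i\big(H'(v_i)-H'(v^u_i)\big)(v_i-v_i^u)\le-\epsilon V_t,$$
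by (1) and convexity. Thus $\mathbb EV_{t+1}\le(1-\alpha\epsilon)\mathbb EV_t+C\alpha^2$, and
$$\mathbb E\|Q_t-Q_u\|^2\le C(e^{-\alpha\epsilon t}+\alpha). \tag{8}$$

*The output weight of a candidate.* Let $e_t=v_j-\langle\psi_{w_j},\delta_u\rangle/\epsilon$. Then $e_{t+1}$ is the sum of $(1-\alpha\epsilon)e_t$, a martingale difference of size $O(\alpha)$, and a remainder with second moment at most $C(\alpha^2\mathbb E\|Q_t-Q_u\|^2+\beta)$. Young's inequality gives
$$\mathbb Ee_{t+1}^2\le(1-\alpha\epsilon)\mathbb Ee_t^2+C\big(\alpha^2+\alpha\,\mathbb E\|Q_t-Q_u\|^2+\beta/\alpha\big).$$
Hence $\mathbb Ee_t^2\le C(e^{-\alpha\epsilon t/2}+\alpha)$.

*The hidden parameters of a candidate.* The mean increment of $w_j$ is therefore $\beta\nabla G_{\delta_u}(w_j)$, up to an error of expected size $C\beta(e^{-\alpha\epsilon t/4}+\sqrt\alpha)$. The accumulated sampling noise has expected size at most $C\sqrt{\beta(1+S_k)}$. Couple $w_j$ with the diffusion
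$$dw=\nabla G_{\delta_u}(w)\,dt+\sqrt{2\tau}\,d\mathcal B_t$$
driven by the same Gaussian increments. The drift is uniformly Lipschitz, so Gronwall's inequality bounds their expected distance at the end of the round by $Ce^{CS_k}\sqrt\alpha$. This tends to zero as $k\to\infty$.

The $b$ diffusions are independent and have invariant law $\pi_{\delta_u}$. They run on a torus with uniformly bounded drift, so they satisfy a uniform Doeblin condition. Since $S_k\to\infty$, the joint law of the candidates approaches $\pi_{\delta_u}^{\otimes b}$ in Wasserstein distance, uniformly over the past.

*Conclusion.* By (4), $\|\delta_{u'}-\delta_u\|\le2\|y\|\le C|u'-u|$, so $\Psi$ is Lipschitz. Therefore (7) holds with an additional deterministic $o(1)$ term. The sequence $W_k$ is bounded, because $\tau\mathrm{KL}(\pi_\delta\|\pi_0)\le\sup_wG_\delta(w)$. The strong law for bounded martingale differences gives
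$$\limsup_N\frac1N\sum_{k\le N}W_k\le\frac{2B^2}b\quad\text{w.p.1}.$$
By (8) and the same law, the average squared distance between $Q^{(k)}$ and the equilibrium of its round tends to zero. Averaging (5) completes the proof. $\square$

## 5 RELATED WORK

Training candidate units to correlate with the error goes back to cascade-correlation (Fahlman & Lebiere, 1990), which Rivest & Precup (2003) combined with temporal-difference learning. Definition 1 is essentially the OMP-TD algorithm of Painter-Wakefield & Parr (2012), who showed that it can fail to recover a sparse value function exactly. Parr et al. (2007) guarantee progress when a new feature is within angle $\arccos\gamma$ of the Bellman error, a condition that Theorem 1 does not need. We know of no earlier dimension-free rate for this algorithm.

The form of Theorem 1 follows the regression bound of Barron et al. (2008). Cancès et al. (2013) discuss the difficulty of greedy approximation for non-symmetric problems. That difficulty disappears for reversible chains, where temporal-difference learning is gradient descent (Ollivier, 2018).

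For neural networks, Cai et al. (2019) and Xu & Gu (2020) work near initialization. Zhang et al. (2020) and Agazzi & Lu (2022) study infinite-width limits. Settai et al. (2026) prove last-iterate convergence of regularized mean-field dynamics and quantify the regularization bias. Freezing the target reduces each stage to supervised learning (Farahmand & Precup, 2012; Yamamoto et al., 2024). Theorems 3 and 4 instead compete with the best network using polynomial width, arbitrary initial features and no frozen target. The fast last layer comes from Chung et al. (2019) and [QR].

Several of our tools are classical. Lemma 1 uses harmonic measure and Kolmogorov's argument for functions with positive real part. The operator in Theorem 2 is a Cauchy–Toeplitz operator with a Fisher–Hartwig jump (Böttcher & Silbermann, 1999). The quantity $W_k$ is a finite-population version of the Lyapunov function for logit dynamics in stable games (Hofbauer & Sandholm, 2009). Definition 2 is related to entropic fictitious play (Chen et al., 2023).

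## 6 CONCLUSION

With an unregularized last layer, bootstrapping changes the rate of greedy feature learning from $n^{-1/2}$ to exactly $n^{-\arccos(\gamma)/\pi}$. With a regularized last layer and noisy recycling of units, semi-gradient updates compete with the best network at a rate whose exponent does not depend on the discount.

Three limitations remain. We do not know whether the exponent $1/4$ can be raised to $1/2$ for this scheme. Our bounds count units, and training one unit may take time exponential in its number of parameters, as in supervised learning. Finally, off-policy control may require $\xi>1$, and we do not remove the resulting bias.
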